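# The maximum principle with mixed constraints: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Clarke's maximum principle for control problems with mixed equality, inequality and set constraints. The data are continuously differentiable in the state and in one component of the control, and the constraint qualification and derivative bounds hold uniformly in time. An example shows that uniformity, which the original proof uses tacitly, cannot be dropped, and that one sign in the original statement must be changed. The proof applies Ekeland's principle once, to a functional in which the state is decoupled from the constraints. Its other ingredients are the finite-dimensional multiplier rule and measurable selection. It invokes no necessary conditions for any dynamic problem.

## 1 The theorem

### 1.1 The problem

Our subject is Theorem 3.1 of Clarke [4]. The problem is to minimize $\ell(x(0),x(T))$ over the arcs (absolutely continuous functions) $x:[0,T]\to\mathbb R^n$ and measurable controls $(u,v)$ that satisfy

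$$\dot x(t)=f(t,x(t),u(t),v(t)),\quad (u(t),v(t))\in C(t,x(t))\ \text{ a.e.},\qquad (x(0),x(T))\in S,$$

where

$$C(t,x):=\{(u,v):\ g(t,x,u,v)\le 0,\ h(t,x,u,v)=0,\ v\in V(t)\}.$$

All variables lie in Euclidean spaces. Fix an admissible triple $(x_*,u_*,v_*)$ and $\varepsilon>0$, and put

$$T_*^\varepsilon:=\{(t,x): 0\le t\le T,\ |x-x_*(t)|<\varepsilon\},$$

$$\mathcal C:=\{(t,x,u,v):(t,x)\in T_*^\varepsilon,\ (u,v)\in C(t,x)\}.$$

We write $G=(g,h)$, $\mu=(\gamma,\lambda)$, and

$$H(t,x,u,v,p,\mu):=\langle p,f\rangle-\langle\gamma,g\rangle-\langle\lambda,h\rangle .$$

We call $\mu$ *complementary* at $(t,x,u,v)$ if $\gamma\ge0$ and $\langle\gamma,g(t,x,u,v)\rangle=0$.

### 1.2 The hypotheses and the necessary conditions

**Basic hypotheses.** The function $\ell$ is $C^1$. The sets $S$ and $V(t)$ ($t$ a.e.) are closed, and the graph of $V$ is $\mathcal L\times\mathcal B$ (Lebesgue × Borel) measurable. On a neighborhood of $\mathcal C$, the functions $f,g,h$ and their derivatives in $(x,u)$ exist and are continuous in $(t,x,u,v)$.

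We need one of two further hypotheses. Let $\widehat{\mathcal C}$ be the set of points of the closure of $\mathcal C$ for which $(t,x)\in T_*^\varepsilon$.

**Hypothesis (A).** The set $\mathcal C$ is bounded, and the neighborhood above contains $\widehat{\mathcal C}$. At each point of $\widehat{\mathcal C}$ with $x=x_*(t)$, the only complementary $\mu$ satisfying $D_u\langle\mu,G\rangle=0$ is $\mu=0$.

**Hypothesis (B).** There are constants $K,M$ such that, for almost every $t$:

1. the section $\mathcal C_t:=\{(x,u,v):(t,x,u,v)\in\mathcal C\}$ is closed relative to $\{|x-x_*(t)|<\varepsilon\}$;
2. $\|D_{x,u}f\|\le K$ and $\|D_{x,u}G\|\le K$ on $\mathcal C_t$;
3. $|\mu|\le M|D_u\langle\mu,G\rangle|$ at each point of $\mathcal C_t$, for every $\mu$ that is complementary there.

When $\widehat{\mathcal C}=\mathcal C$, for instance when $g,h$ are continuous and $V$ has closed graph, (A) is exactly the hypothesis stated in [4]. Hypothesis (B) lists the facts on which the proof in [4] relies for general $V$: closedness, the constant $K$, and Lemma 1 of that paper. It does not ask that $\mathcal C$ be bounded.

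**Theorem 1.1**

*Assume the basic hypotheses and either (A) or (B). Let $(x_*,u_*,v_*)$ solve the problem relative to the tube $T_*^\varepsilon$. Then there exist a Lipschitz arc $p$, a bounded measurable function $\mu=(\gamma,\lambda)$, and $\lambda_0\in\{0,1\}$ satisfying complementary slackness:*

$$\gamma(t)\ge0,\qquad\langle\gamma(t),g(t,x_*(t),u_*(t),v_*(t))\rangle=0\quad\text{a.e.},$$

*the maximum condition: for almost every $t$,*

$$\langle p(t),f(t,x_*(t),u,v)\rangle\le\langle p(t),\dot x_*(t)\rangle\quad\forall (u,v)\in C(t,x_*(t)),$$

*the adjoint equation, together with stationarity in $u$:*

$$(-\dot p(t),0)=D_{x,u}H(t,x_*(t),u_*(t),v_*(t),p(t),\mu(t))\quad\text{a.e.},$$

*the transversality condition:*

$$(p(0),-p(T))-\lambda_0\nabla\ell(x_*(0),x_*(T))\in N_S^L(x_*(0),x_*(T)),$$

*and nontriviality:* $\lambda_0+\|p\|_\infty\neq0$.

The limiting normal cone $N_S^L$ is defined in Section 2. Stationarity in $u$ is not asserted in [4]; here it comes with the adjoint equation.

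### 1.3 Two corrections to the statement

The preprint of [4] states its hypotheses on $\mathcal C$ rather than $\widehat{\mathcal C}$, and writes $+\langle\gamma,g\rangle$ in the adjoint equation, with $\gamma\ge0$. One example shows that both points need amending.

Let $\theta\in\{0,1\}$. Set $\omega(t)=\sqrt{t+\theta}$ for $0<t\le1$, and $\omega(0)=1$. We minimize $x_2(1)$ subject to $x_1(0)=x_1(1)=x_2(0)=0$ and

$$\dot x_1=v_2,\quad \dot x_2=u+2v_1v_2,\quad g=(x_1-v_1u,\ u^2-1)\le0,\quad v\in\{\omega(t)\}\times[-1,1].$$

Integration by parts gives $x_2(1)=\int_0^1(u-x_1/\omega)\,dt\ge0$. Hence $x_*=0$, $u_*=0$, $v_*=(\omega,0)$ is optimal. The data are polynomial and $\mathcal C$ is bounded. The constraint qualification holds at every point of $\mathcal C$ with $x=0$: at most one constraint is active there, and its $u$-derivative is $-\omega(t)$ or $2$.

With either sign convention, the adjoint equation and transversality give $p_2\equiv-\lambda_0$. The maximum condition in $v_2$ then gives $p_1=2\lambda_0\omega$ a.e. Thus $\lambda_0=1$ and $\dot p_1=1/\omega>0$.

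- For $\theta=1$, Hypothesis (A) holds. The plus sign would give $\gamma_1=-\dot p_1<0$, so the minus sign is the correct one.
- For $\theta=0$, we get $|\gamma_1(t)|=t^{-1/2}$, and no bounded multiplier exists. So when $V$ is merely measurable, it is not enough to impose the constraint qualification pointwise on $\mathcal C$.

### 1.4 Earlier proofs

Clarke deduces the theorem from the necessary conditions for differential inclusions of his memoir [3]. The extensions by Clarke and de Pinho [5] and by Li and Ye [11] have the same foundation. Ioffe [10] obtains such conditions more briefly, through a nonsmooth Bolza problem. On all these routes one first proves a theorem for inclusions and then converts it to multiplier form. In [4] the conversion takes an auxiliary state variable and a further passage to the limit. In the Dubovitskii–Milyutin tradition, Dmitruk [6, 7] works with families of auxiliary problems and a multiplier rule in function space; his results also cover pure state constraints.

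The main devices used below are known. Replacing the state by an independent copy and penalizing the difference is Clarke's decoupling [2]. Vinter and Zheng [15] use it for nonconvex variational problems, and their work and [3] are the closest to ours in method. The use of Ekeland's principle for endpoint constraints goes back to [1] and [8], and the square-root form of the penalty is standard (see [12]).

What we add is the arrangement. The mixed constraints are kept exact, and the decoupling error goes under the same square root as the cost and endpoint errors. The adjoint arc is then given by a formula and is bounded from the outset. No differential equation is solved or linearized, Gronwall's lemma is not needed, and one passage to the limit yields all the conclusions.

## 2 Preliminaries

### Three classical results

Apart from standard real analysis, we use only the following.

*Ekeland's principle* [8]. Let $J\ge0$ be continuous on a complete metric space $(X,d)$, let $\delta>0$, and suppose $J(q_*)\le\delta^2$. Then some $q$ with $J(q)\le\delta^2$ and $d(q,q_*)\le\delta$ minimizes $J+\delta\,d(\cdot,q)$ over $X$.

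*The multiplier rule* [13]. Let $\psi,g,h$ be $C^1$ near a point of $\mathbb R^k$ that locally maximizes $\psi$ subject to $g\le0$, $h=0$. Then there are $\kappa\ge0$ and a complementary $\mu$, not both zero, such that $\nabla\{\kappa\psi-\langle\mu,(g,h)\rangle\}=0$ at that point.

*Measurable selection* [9, Theorems III.22 and III.23]. The projection on $[0,T]$ of an $\mathcal L\times\mathcal B$ measurable subset of $[0,T]\times\mathbb R^k$ is Lebesgue measurable. On this projection there is a measurable function whose graph lies in the subset.

### Normal vectors

Let $A\subset\mathbb R^k$ be closed and $q\in A$. A vector $\zeta$ is a *proximal normal* to $A$ at $q$ if, for some $\rho\ge0$, we have $\langle\zeta,q'-q\rangle\le\rho|q'-q|^2$ for all $q'\in A$. The cone $N_A^L(q)$ consists of the limits of proximal normals at points of $A$ tending to $q$. A diagonal argument shows that $N_A^L$ has closed graph.

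We need the following well-known approximate form of Fermat's rule.

**Lemma 1.** *Let $\phi$ be differentiable at $q$, and let $q$ be a local minimizer over $A$ of $\phi+\delta|\cdot-q|$. Then $-\nabla\phi(q)$ lies within distance $2\delta$ of a point of $N_A^L(q)$.*

**Proof.** Put $\zeta=-\nabla\phi(q)$. For $\tau>0$, let $q+\tau e_\tau$ be a point of $A$ nearest to $q+\tau\zeta$. Then $\zeta-e_\tau$ is a proximal normal at that point. Also $|e_\tau-\zeta|\le|\zeta|$, so $e_\tau$ is bounded and $|e_\tau|^2\le2\langle\zeta,e_\tau\rangle$. As $\tau\downarrow0$, minimality gives $\langle\zeta,e_\tau\rangle\le(\delta+o(1))|e_\tau|$. Hence any cluster point $e$ of $e_\tau$ satisfies $|e|\le2\delta$ and $\zeta-e\in N_A^L(q)$. ∎

## 3 Proof of the theorem

### The constraint set

**Lemma 2.** *Hypothesis (A) implies (B) for a smaller $\varepsilon$.*

**Proof.** The part of $\widehat{\mathcal C}$ where $|x-x_*(t)|\le\varepsilon/2$ is compact, and the data are continuous on it. This gives (B2), and also (B1) whenever $V(t)$ is closed. Suppose (B3) fails for every smaller tube and every $M$. Then there are points $(t_i,x_i,u_i,v_i)\in\mathcal C$ with $x_i-x_*(t_i)\to0$, and complementary unit vectors $\mu_i$, at which $D_u\langle\mu_i,G\rangle\to0$. A convergent subsequence contradicts (A). ∎

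From now on we assume (B) and discard its exceptional values of $t$. Fix $r>0$ with $4r<\varepsilon$. We gather a copy $y$ of the state, the controls, and the velocity $z$ into a single variable $w=(y,u,v,z)$, and define

$$\Gamma(t):=\{w:\ |y-x_*(t)|\le4r,\ (u,v)\in C(t,y),\ z=f(t,y,u,v)\},$$

$$W(t):=\{w\in\Gamma(t):\ |y-x_*(t)|\le r\}.$$

These sets are closed by (B1). Their graphs are $\mathcal L\times\mathcal B$ measurable, since $V$ has measurable graph and $f,g,h$ are continuous near $\mathcal C$. The function $w_*:=(x_*,u_*,v_*,\dot x_*)$ satisfies $w_*(t)\in W(t)$ a.e.

**Lemma 3.** *There is a constant $c$, depending only on $K$ and $M$, with the following property. If $w\in\Gamma(t)$, $|y-x_*(t)|<4r$ and $(\alpha,\beta,\nu,\pi)\in N^L_{\Gamma(t)}(w)$, then some $\mu$, complementary at $(t,y,u,v)$, satisfies*

$$(\alpha,\beta)+D_{x,u}H(t,y,u,v,\pi,\mu)=0,\qquad|\alpha|+|\mu|\le c\,(|\beta|+|\pi|).$$

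**Proof.** First let the normal be proximal. Hold $v$ fixed and put $w'=(y',u',v,f(t,y',u',v))$. Then $(y,u)$ locally maximizes the $C^1$ function

$$(y',u')\mapsto\langle\alpha,y'\rangle+\langle\beta,u'\rangle+\langle\pi,f(t,y',u',v)\rangle-\rho|w'-w|^2$$

subject to $g\le0$, $h=0$. In the multiplier rule, $\kappa=0$ would force $\mu=0$ by (B3). So we may take $\kappa=1$, which gives the equation. Its $u$-component and (B3) give $|\mu|\le M(|\beta|+K|\pi|)$. Its $x$-component gives $|\alpha|\le K(|\pi|+|\mu|)$.

For a limiting normal, apply this to the approximating proximal normals. Their multipliers are bounded, and any cluster point of them has the stated properties. ∎

The next lemma is an instance of the familiar fact that a bound on normals implies Lipschitz behavior (see [3] and [14, Theorem 9.40]). Set $L:=4c+3$.

**Lemma 4.** *If $w\in W(t)$ and $|x-x_*(t)|\le r$, then some $w'\in W(t)$ has $y'=x$ and $|w'-w|\le L|x-y|$.*

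**Proof.** Let $w'$ minimize $L|y'-x|+|w'-w|$ over the closed set $\Gamma(t)$. The minimum is at most $L|y-x|$, so it suffices to show that $y'=x$. Note that $|y'-x|\le|y-x|\le2r$, whence $|y'-x_*(t)|\le3r$.

By the triangle inequality, $w'$ also minimizes $w''\mapsto L|y''-x|+|w''-w'|$ over $\Gamma(t)$. If $y'\ne x$, Lemma 1 provides a normal at $w'$ within distance $2$ of $(Le,0,0,0)$, where $|e|=1$. Lemma 3 then gives $L-2\le4c$, which is false. ∎

### The decoupled problem

Let $X$ be the set of pairs $(s,w)$, where $s=(a,b)\in S$ and $w$ is a measurable function with $w(t)\in W(t)$ a.e. and $w-w_*\in L^1$. It is complete for the metric $|s-s'|+\|w-w'\|_1$. To each pair we attach the arc

$$x(t):=a+\int_0^tz(\tau)\,d\tau .$$

Put $s_*=(x_*(0),x_*(T))$. For $0<\delta<r$, define

$$J(s,w):=\Big\{\big[(\ell(s)-\ell(s_*)+\delta^2)^+\big]^2+|x(T)-b|^2+\int_0^T|x-y|^2\,dt\Big\}^{1/2}.$$

This function is continuous on $X$, because the components $y$ are uniformly bounded. Moreover $J(s_*,w_*)=\delta^2$.

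Let $(s,w)$ now be the point given by Ekeland's principle, $x$ its arc, and $\sigma:=J(s,w)\le\delta^2$. We have

$$|s-s_*|+\|w-w_*\|_1\le\delta,\qquad\text{and hence}\qquad\|x-x_*\|_\infty\le\delta.\tag{1}$$

If $\sigma$ were zero, then $y=x$ a.e., and $(x,u,v)$ would be admissible in the tube with cost at most $\ell(s_*)-\delta^2$. Therefore $\sigma>0$. Define a number $\lambda_0\ge0$ and an arc $p$ by

$$\lambda_0:=\frac{(\ell(s)-\ell(s_*)+\delta^2)^+}{\sigma},\qquad p(T):=\frac{b-x(T)}{\sigma},\qquad\dot p:=\frac{x-y}{\sigma}.$$

By the definition of $\sigma$,

$$\lambda_0^2+|p(T)|^2+\|\dot p\|_2^2=1,\qquad\text{so that}\qquad\|p\|_\infty\le1+\sqrt T.\tag{2}$$

For any arc $\xi$, integration by parts gives

$$\frac1\sigma\Big(\langle x(T)-b,\xi(T)\rangle+\int_0^T\langle x-y,\xi\rangle\,dt\Big)=-\langle p(0),\xi(0)\rangle-\int_0^T\langle p,\dot\xi\rangle\,dt.\tag{3}$$

### Approximate necessary conditions

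*Varying the endpoints.* By (3) with $\xi$ constant, the gradient of $J(\cdot,w)$ at $s$ is $\lambda_0\nabla\ell(s)-(p(0),-p(T))$. Lemma 1 yields

$$\operatorname{dist}\big((p(0),-p(T))-\lambda_0\nabla\ell(s),\ N_S^L(s)\big)\le2\delta.\tag{4}$$

*Varying the control.* For $w'=(y',u',v',z')$, put

$$\phi_t(w'):=\frac{|y'-x(t)|^2}{2\sigma}-\langle p(t),z'\rangle .$$

We claim that, for almost every $t$,

$$\phi_t(w(t))\le\phi_t(w')+\delta|w'-w(t)|\qquad\forall w'\in W(t).\tag{5}$$

Suppose not. By measurable selection there are a number $N$, a set of positive measure, and a measurable function $w'(t)\in W(t)$ on that set, such that $|w'(t)-w(t)|\le N$ and (5) fails by at least $1/N$. Take a subset $E$ of small measure $m>0$. Let $\tilde w$ equal $w'$ on $E$ and $w$ elsewhere.

The arc attached to $(s,\tilde w)$ is $x+\xi$, where $\xi(0)=0$, $\dot\xi=1_E\,(z'-z)$ and $\|\xi\|_\infty\le Nm$. Write $\tilde J=J(s,\tilde w)$. Expanding the squares gives

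$$\tilde J^2-\sigma^2=2\langle x(T)-b,\xi(T)\rangle+2\int_0^T\langle x-y,\xi\rangle\,dt+\int_E\big(|x-y'|^2-|x-y|^2\big)\,dt+R,$$

where

$$R=|\xi(T)|^2+\|\xi\|_2^2+2\int_E\langle y-y',\xi\rangle\,dt=O(m^2).$$

Now use $\tilde J-\sigma\le(\tilde J^2-\sigma^2)/(2\sigma)$ and (3):

$$\tilde J-\sigma+\delta\|\tilde w-w\|_1\le\int_E\big(\phi_t(w')-\phi_t(w)+\delta|w'-w|\big)\,dt+O(m^2)\le-\frac mN+O(m^2).$$

For small $m$ the right side is negative, contrary to the choice of $(s,w)$. This proves (5).

*The multipliers.* By Lemma 4, we may test (5) with a point $w'$ such that $y'=x(t)$ and $|w'-w(t)|\le L|x(t)-y(t)|$. This gives $|x-y|^2/(2\sigma)\le L(|p|+\delta)|x-y|$, that is,

$$|\dot p(t)|\le2L\,(|p(t)|+\delta)\quad\text{a.e.}\tag{6}$$

By (2) and (6), $\dot p$ is bounded independently of $\delta$. So for small $\delta$ we have $|y-x_*|\le\sigma|\dot p|+\delta<r$ a.e., and the sets $W(t)$ and $\Gamma(t)$ agree near $w(t)$.

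Since $-\nabla\phi_t(w(t))=(\dot p(t),0,0,p(t))$, (5) and Lemma 1 show that this vector lies within $2\delta$ of a normal to $\Gamma(t)$ at $w(t)$. Lemma 3 then provides $\mu(t)$, complementary at $(t,y(t),u(t),v(t))$, such that almost everywhere

$$|\mu|\le c\,(|p|+4\delta),\qquad\big|(\dot p,0)+D_{x,u}H(t,y,u,v,p,\mu)\big|\le2(1+K)\delta.\tag{7}$$

By measurable selection, we may take $\mu$ measurable.

### Passage to the limit

Let $\delta_i\downarrow0$, and mark the objects above with the index $i$. By (1), $s_i\to s_*$ and $x_i\to x_*$ uniformly. By (1), (2), (6) and (7), we may pass to a subsequence for which

$$w_i\to w_*\ \text{a.e.},\quad\lambda_{0i}\to\lambda_0,\quad p_i\to p\ \text{uniformly},\quad(\dot p_i,\mu_i)\to(\dot p,\mu)\ \text{weak* in }L^\infty.$$

*Transversality* follows from (4), since $N_S^L$ has closed graph.

*The adjoint equation and stationarity* follow from (7). Indeed, $D_{x,u}H$ is linear in $(p,\mu)$. Its coefficients, evaluated along $w_i$, are bounded by $K$ and converge a.e., hence in $L^1$.

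*Complementary slackness.* Weak* convergence preserves $\gamma_i\ge0$. Let $g_*(t)=g(t,x_*(t),u_*(t),v_*(t))$. Then

$$\langle\gamma_i,g_*\rangle=\langle\gamma_i,\ g_*-g(t,y_i,u_i,v_i)\rangle\to0\quad\text{a.e.}$$

Bounded convergence and weak* convergence together give $\int_0^T\langle\gamma,g_*\rangle/(1+|g_*|)\,dt=0$. The integrand is nonpositive, so it vanishes a.e.

*The maximum condition.* Fix $t$ such that $w_i(t)\to w_*(t)$ and (5) holds for every $i$. Given $(\bar u,\bar v)\in C(t,x_*(t))$, put $\bar z=f(t,x_*(t),\bar u,\bar v)$. Lemma 4 provides points $w_i'\in W(t)$, with $y_i'=x_i(t)$, that converge to $(x_*(t),\bar u,\bar v,\bar z)$. Insert them in (5). The quadratic term vanishes on the right and is nonnegative on the left, so

$$\langle p_i(t),z_i'\rangle\le\langle p_i(t),z_i(t)\rangle+\delta_i|w_i'-w_i(t)|.$$

In the limit, $\langle p(t),\bar z\rangle\le\langle p(t),\dot x_*(t)\rangle$.

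*Nontriviality.* If $\lambda_0=0$ and $p=0$, then (6) gives $\|\dot p_i\|_\infty\to0$, which contradicts the equality in (2).

Finally, if $\lambda_0>0$, we divide $(\lambda_0,p,\mu)$ by $\lambda_0$. The proof is complete. ∎

### Remarks

**The proof.** Because $u$ and $v$ belong to the variable $w$, the estimate (1) makes them converge to $u_*$ and $v_*$. This is why no auxiliary state is needed to identify the optimal control. The multipliers come from finite-dimensional problems, one for each $t$, and are bounded by (7). Singular elements of $(L^\infty)^*$ therefore never arise.

**Size of the multipliers.** Stationarity in $u$ and (B3) give $|\mu(t)|\le MK|p(t)|$ a.e.

**Type of minimum.** Optimality was used only to show that $\sigma>0$, and only against an arc satisfying $|x(0)-x_*(0)|+\|\dot x-\dot x_*\|_1\le\delta$. The same proof thus covers local $W^{1,1}$ minima, as does the proof in [4].
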